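# Fairness over an Entire Deployment: The Optimal Loss of Risk Assessments That Are Indistinguishable from Counterfactual Equalized Odds

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk assessment instruments (RAIs) can be post-processed to approximate counterfactual equalized odds (cEO) [1]. Any disparity left by estimation becomes visible once the instrument has been used on enough people. We ask how accurate an RAI can be if it may keep learning, but its whole infinite record of groups, untreated outcomes and scores (or decisions) must be close in total variation to one that satisfies cEO exactly.

We answer this question for i.i.d. arrivals, finitely many runtime inputs, and a fixed decision process without unmeasured confounding. The optimal long-run loss is the value of the usual post-processing linear program with one added convex constraint. Under positivity, rank, strict feasibility and nuisance rate conditions, a doubly robust stochastic approximation comes arbitrarily close to this value, at a total variation distance that vanishes as its pilot sample grows. Conversely, for almost every outcome regression, any procedure with smaller loss is rejected almost surely by one fixed audit that accepts exactly fair records almost surely.

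For scores, the added constraint costs nothing if nobody is treated with probability above 1/2, and no larger constant has this property. If decisions follow the score automatically, the cost is positive whenever the best fair predictor beats both constant predictors.

## 1 Introduction

An RAI predicts what would happen to a person without an intervention such as detention or a child welfare investigation. Counterfactual equalized odds asks that its output be independent of a sensitive feature given this untreated outcome [3]. Mishler, Kennedy and Chouldechova [1] target cEO by solving a linear program (LP) with doubly robust estimates of the coefficients. From $n$ records they obtain excess unfairness $O_P(n^{-1/2})$.

Such a bound does not protect a long deployment. A fixed nonzero disparity eventually fails a significance test, and the number of people it affects grows linearly. Retraining reduces the disparity, but the evidence against the instrument accumulates at the same time. Moreover, the instrument learns only from people who were left untreated, while cEO concerns everyone.

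In this paper we require that the record of the entire deployment be nearly indistinguishable from an exactly fair one. The auditor knows the population and the algorithm, sees every untreated outcome, including those that never materialize, and may watch forever. The auditor does not see the covariates or the algorithm's internal state, which are not among the variables that cEO constrains. The requirement can be placed on the scores or on the decisions they inform, which are the ultimate concern in [1].

Our contributions are as follows. We define fairness of a record (§2), discuss related work (§3), and give an example (§4). We then characterize the optimal loss by a convex program (§5). Theorem 1 approaches its value under Assumptions A1–A4 and strict feasibility. Theorem 2 shows under A1–A2 that no procedure does better, outside a null set of outcome regressions. Finally, we give conditions under which the value does and does not equal that of the LP (§6).

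## 2 Notation and fairness definitions

Each person has covariates $W$, which include a binary sensitive feature $A$. We write $Y\in\{0,1\}$ for the untreated potential outcome, denoted $Y^0$ in [1]. Let $\mu(W)=P(Y=1\mid W)$, $\sigma^2=\mu(1-\mu)$ and $p_{ay}=P(A=a,Y=y)$.

At runtime the RAI uses $U=U(W)\in\{1,\dots,d\}$, each value having positive probability. The setting of [1] is $U=(A,S)$ for an existing binary predictor $S$. For finite $W$, the choice $U=W$ allows every predictor.

A vector $\theta\in[0,1]^d$ defines a score $R\sim\mathrm{Bern}(\theta_U)$. The decision is $D\sim\mathrm{Bern}(\pi(W,R))$, with $D=1$ meaning treatment. The observed data are $O=(W,R,D,(1-D)Y)$. The law $P_\theta$ of $(W,Y,R,D)$ is affine in $\theta$.

Fix a target $T$, either the score ($T=R$) or the decision ($T=D$). For weights $w^\pm\ge0$, put
$$
\begin{aligned}
q_y&=P_\theta(T=1\mid Y=y),\\
\Delta_y(\theta)&=P_\theta(T=1\mid A=0,Y=y)-P_\theta(T=1\mid A=1,Y=y),\\
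L(\theta)&=w^+P_\theta(T=1,Y=0)+w^-P_\theta(T=0,Y=1).
\end{aligned}
$$
We call $\theta$ *fair* if $\Delta(\theta)=0$.

**Definition 1.** A *procedure* receives a pilot sample of $n$ draws of $O$ with $\theta\equiv1/2$. For person $t=1,2,\dots$ it chooses $\theta_t$ using the pilot, $O_1,\dots,O_{t-1}$ and private randomness. Its *record* is the sequence $G_t=(A_t,Y_t,T_t)$. Its *long-run loss* is the limit superior of the average weighted error in the record.

**Definition 2.** A law of the record is *exactly fair* if, for every $t$, the pair $(A_t,Y_t)$ has law $(p_{ay})$ independently of $G_1,\dots,G_{t-1}$, and
$$T_t\perp A_t\mid Y_t,G_1,\dots,G_{t-1}.$$

An i.i.d. record from a fair $\theta$ is the simplest example. Our procedure approaches such a record, while our lower bound allows every exactly fair law.

## 3 Related work

### 3.1 Learning fair predictors

The post-processing LP is due to Hardt et al. [2]. Finite-sample guarantees for approximate equalized odds appear in [4, 6], and counterfactual versions in [1, 5]. Kallus and Zhou [7] show how selective labels undermine fairness adjustments. Liu et al. [8] study identification and inference for fairness–accuracy frontiers with such labels. These results concern fixed predictors.

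### 3.2 Fairness over time

The closest work is by Bechavod et al. [9], where labels are seen only after a favorable decision. They require every deployed classifier to satisfy equal opportunity up to a tolerance. Over $N$ rounds, extra slack $N^{-\alpha}$ permits regret of order $N^{2\alpha}$ for $1/4\le\alpha\le1/2$, and this tradeoff is tight. Their constraint conditions on the learner's state, whereas ours conditions on the record. Valdrighi et al. [10] bound long-term disparities under selective labels. Definition 2 is essentially the null hypothesis of the sequential audits of Chugg et al. [11]. We know of no earlier characterization of the loss compatible with that null.

### 3.3 Techniques

We use stochastic approximation [12] and augmented inverse probability weighting [13]. With full feedback, learning is known to be compatible with i.i.d. errors, as in recursive residuals [14] and online conformal prediction [15]. Our time-reversal argument is modeled on Reich's proof [17] of Burke's theorem for queues [16]. Absorbing estimation error into sampling variation also underlies sample amplification [18]. The lower bound uses the classical Bernstein–von Mises argument.

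## 4 Motivating example

Let $W=U=(A,S)$ and $T=R$, with unit weights. Let $A$ and $Y$ be fair coins, with $A$ independent of $(S,Y)$. Suppose that $S$ agrees with $Y$ with probability $(1+c)/2$ for either value of $Y$, where $0<c<1$, and that $\pi<1$ is constant.

The LP returns $R=S$ for every $\pi$. But the designer does not know that $S$ is fair, and must be prepared for nearby distributions. The value $L^*$ of our program for $c=0.3$ is as follows (Corollary 1).

| Treatment probability $\pi$ | $\le0.5$ | 0.6 | 0.75 | 0.9 |
|---|---|---|---|---|
| LP value | 0.350 | 0.350 | 0.350 | 0.350 |
| $L^*$ | 0.350 | 0.394 | 0.442 | 0.477 |

A scalar heuristic explains the threshold. Let $x_t$ be the current disparity, $g_t$ a person's contribution to the audit, and $\psi_t$ an observable substitute for $g_t$. Under the update $x_{t+1}=x_t-a\psi_t/t$,
$$\operatorname{var}(x_t)\approx\frac{a^2\operatorname{var}\psi}{(2a-1)t},\qquad \operatorname{cov}(x_{t+1},g_t)\approx\operatorname{var}(x_t)-\frac at\operatorname{cov}(\psi,g).$$
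The record says nothing about the next disparity if this covariance vanishes. That happens at
$$a=\frac{\operatorname{cov}(\psi,g)}{\operatorname{var}g-\operatorname{var}(\psi-g)},$$
provided the denominator is positive. For $R=S$, positivity in every direction amounts to $\pi<1/2$.

## 5 An optimal fair deployment

### 5.1 Estimand

Define vectors $\nu,g\in\mathbb R^2$ by
$$\nu_y=\mathbb 1\{Y=y\}\frac{1-2A}{p_{Ay}},\qquad g_y=\nu_y(T-q_y).$$
At a fair $\theta$, $g=g_\theta$ is the influence function of $\Delta$ when all outcomes are visible. Let
$$w=g|_{Y=1}-g|_{Y=0},\qquad v(W)=E_\theta[Dw\mid W],\qquad \rho(W)=P_\theta(D=0\mid W),$$
and set
$$V_{\rm full}(\theta)=E_\theta[gg^\top],\qquad V_{\rm mis}(\theta)=E_\theta\Big[\sigma^2\Big(Dww^\top+\frac{vv^\top}{\rho}\Big)\Big].$$
We read $V_{\rm mis}$ as a quadratic form with values in $[0,\infty]$, using $0/0=0$.

The matrix $V_{\rm full}$ measures the chance variation of the empirical disparities in a fair record. For fair $\theta$ it is diagonal with entries $q_y(1-q_y)\omega_y$, where $\omega_y=1/p_{0y}+1/p_{1y}$. The matrix $V_{\rm mis}$ measures the procedure's uncertainty about the disparities in its own record. Its two terms come from the hidden outcomes and from estimating $\mu$.

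The estimand is
$$
\begin{aligned}
L^*=\min_{\theta\in[0,1]^d}\quad&L(\theta)\\
\text{subject to}\quad&\Delta(\theta)=0,\\
&V_{\rm mis}(\theta)\preceq V_{\rm full}(\theta),
\end{aligned}\tag{1}
$$
with $L^*=\infty$ if no $\theta$ is feasible. Dropping the last constraint gives an LP with value $L_{\rm LP}$. For $T=R$ and $U=(A,S)$, it is the LP of [1] with zero tolerances.

### 5.2 Identification

We use the following assumptions.

- **A1 (Sampling and ignorability).** Each $(W_t,Y_t)$ is a fresh draw from a fixed law. Given the past and $(W_t,Y_t,R_t)$, the decision is $\mathrm{Bern}(\pi(W_t,R_t))$ for a fixed function $\pi$.
- **A2 (Positivity).** Both groups have positive probability. For some $\delta>0$, $\delta\le\mu\le1-\delta$ and $\min_r\pi(W,r)\le1-\delta$.
- **A3 (Rank).** The linear part $M\in\mathbb R^{4\times d}$ of $\theta\mapsto(P_\theta(A=a,Y=y,T=1))_{a,y}$ has rank 4.

A2 allows automatic decisions, $D=R$. For $T=R$ and $U=(A,S)$, A3 says that $S$ is associated with $Y$ in each group.

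For a bounded $f(W,R,D,Y)$, put $w_f=f|_{Y=1}-f|_{Y=0}$ and $h_f=E_\theta[Dw_f\mid W]/\rho$. The following is a function of $O$:
$$\psi[f]=f|_{Y=0}+\mu w_f+(1-D)(w_f+h_f)(Y-\mu).\tag{2}$$
We abbreviate $\psi[g_\theta]$ to $\psi_\theta$ or $\psi$.

**Proposition 1.** Under A1–A2, for $\theta\in(0,1)^d$, the difference $\psi[f]-f$ has mean zero given $(W,Y)$, and also given $(W,R,D)$. Moreover,
$$V_{\rm mis}=E_\theta[(\psi-g)(\psi-g)^\top].$$

Let $\Theta_\varepsilon$ be the set of fair $\theta\in[\varepsilon,1-\varepsilon]^d$ with $V_{\rm full}-V_{\rm mis}\succeq\varepsilon I$, and let $L_\varepsilon=\min_{\Theta_\varepsilon}L$. Program (1) is *strictly feasible* if $\Theta_\varepsilon\neq\emptyset$ for some $\varepsilon>0$.

**Proposition 2.** Under A1–A2, the feasible set of (1) is compact and convex. If (1) is strictly feasible, then $L_\varepsilon=L^*+O(\varepsilon)$ as $\varepsilon\downarrow0$. For $T=R$, A3 implies strict feasibility.

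Propositions are proved in Appendix A, and theorems and corollaries in Appendix B.

### 5.3 Estimation

We use a polynomial version of the nuisance conditions in [1]. Norms of functions of $W$ are $L_2$ norms, summed over $r$ in the case of $\pi(\cdot,r)$.

- **A4 (Nuisance rates).** For some known $\gamma\in(0,1/4]$, there are estimators $\hat\mu,\hat\pi$ obeying the bounds in A2 with the following property. From $N$ i.i.d. observations under $P_\theta$, with probability $1-O(N^{-\gamma})$,
$$\|\hat\mu-\mu\|+\|\hat\pi-\pi\|=O(N^{-\gamma}),\qquad\|\hat\mu-\mu\|\,\|\hat\pi-\pi\|=O(N^{-1/2-\gamma}).$$
The constants are uniform over $\theta$ in compact subsets of $(0,1)^d$.

For finite $W$, truncated cell frequencies satisfy A4.

Let $e=(\mathbb 1\{A=a,Y=y\}(T-q_y))_{a,y}\in\mathbb R^4$ and $K(\theta)=E_\theta[e\psi^\top]$. Given a sample drawn at a known interior parameter, we form estimates as follows.

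- Fit $\hat\mu,\hat\pi$ on the first half.
- Estimate $p_{ay}$ and the coefficients of the affine map in A3 by averaging (2), with estimated nuisances, over the second half. Each is the mean of a known bounded $f$, since we can weight by the known score probabilities.
- Obtain $\hat q,\hat\Delta,\hat L,\hat g_\theta$ and $\hat\psi_\theta$ by substitution. Estimate all other expectations, including $V_{\rm full}$, $V_{\rm mis}$ and $K$, by also substituting the second half's empirical law of $W$.

The procedure has a slack parameter $\varepsilon>0$. Below, $M^+$ is the pseudoinverse and $B_U$ is row $U$ of a matrix $B$.

**Step 1 (Choose a plane).** Using the pilot, let $\hat\theta$ minimize $\hat L$ over $[\varepsilon,1-\varepsilon]^d$ subject to $|\hat\Delta|\le n^{-1/3}$ and $\hat V_{\rm full}-\hat V_{\rm mis}\succeq\varepsilon I$. Fix the $d\times2$ matrix $B=\hat M^+\hat K(\hat\theta)$.

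**Step 2 (Refresh the estimates).** Epoch $k=0,1,\dots$ contains $n_k=2^k\lceil\sqrt n\rceil$ people. Each is privately and independently *set aside* with probability $n_k^{-\gamma}$. Epoch 0 uses estimates from the pilot, and epoch $k\ge1$ uses estimates from the people set aside in epoch $k-1$.

Let $\tilde\theta=\tilde\theta_k$ be the point of the form $\hat\theta+Bx$ at which the current $\hat\Delta$ vanishes. People set aside are scored with $\tilde\theta$. Put
$$
\lambda_k(U)=\frac{\big(B-\hat M^+\hat K(\tilde\theta)\big)_U^\top}{\tilde\theta_U(1-\tilde\theta_U)},\qquad
\Sigma_k^{-1}=\hat V_{\rm full}(\tilde\theta)-\hat V_{\rm mis}(\tilde\theta)-\hat E\big[\tilde\theta_U(1-\tilde\theta_U)\lambda_k\lambda_k^\top\big].\tag{3}
$$

**Step 3 (Update).** Start with $j=n_0$ and a private draw $x\sim N(0,\Sigma_0/n_0)$. Score each person not set aside with $\theta=\hat\theta+Bx$, clipped to $[0,1]^d$. Then set
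$$x\leftarrow x-\frac1j\,\Sigma_k\big\{\hat\psi_{\tilde\theta}(O)+(R-\theta_U)\lambda_k(U)\big\},\qquad j\leftarrow j+1.\tag{4}$$

If a quantity in Step 1 or 2 is undefined, use $\theta\equiv1/2$ from then on. The terms in $\lambda_k$ correct for the error in $B$. Apart from them, (4) is a Robbins–Monro update with gain $(V_{\rm full}-V_{\rm mis})^{-1}$.

**Theorem 1 (Attainability).** Assume A1–A4 and $\Theta_{2\varepsilon}\ne\emptyset$. There is a constant $C$, not depending on $n$, such that the following holds with probability at least $1-Cn^{-\gamma}$ over the pilot. There is an exactly fair $\theta^\circ$ with
$$L(\theta^\circ)\le L_{2\varepsilon}+Cn^{-1/3}$$
such that, given the pilot, the law of the infinite record $(G_1,G_2,\dots)$ is within total variation $Cn^{-\gamma/20}$ of an i.i.d. record from $\theta^\circ$.

For such a pilot, the long-run loss is $L(\theta^\circ)$ with probability at least $1-Cn^{-\gamma/20}$. Any level-$\alpha$ test of exact fairness based on the record rejects with probability at most $\alpha+Cn^{-\gamma/20}$, however long it runs. By Proposition 2, a small $\varepsilon$ and a large $n$ bring the loss arbitrarily close to $L^*$.

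**Remark.** The procedure never learns $\theta^\circ$ exactly, and the individual $\theta_t$ are generally not fair. Their errors offset the chance variation in the record, so that its law is nearly the one that $\theta^\circ$ would produce.

### 5.4 Auditing a deployment

Let $\chi_t^2$ be the sum over $y$ of Pearson's statistics for the $A\times T$ table among those of the first $t$ people who have $Y=y$. With checks denoting empirical quantities in the record,
$$\chi_t^2=t\sum_y\frac{\check\Delta_y^2}{\check q_y(1-\check q_y)\check\omega_y},$$
taken to be 0 when undefined. At the times $t_j=2^{3^j}$, define
$$E_j(\eta,x)=\{\chi_{t_j}>x,\ \check q\in[\eta,1-\eta]^2\},\qquad F(\eta,x)=\limsup_{J\to\infty}\frac1J\sum_{j\le J}\mathbb 1_{E_j(\eta,x)}.$$
The audit *rejects* if, for some rational $\eta\in(0,1/2)$,
$$\limsup_{x\to\infty,\ x\in\mathbb N}x^{-2}\log F(\eta,x)>-\tfrac12.$$
In words, it rejects when large disparities recur more often than a chi-squared tail allows.

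No lower bound can hold at every distribution, since a procedure may guess $\mu$ correctly. We therefore perturb $\mu$. Fix the law of $W$, the function $\pi$, and a regression $\mu$ satisfying A2. Take any functions $h_1,h_2,\dots$ with $|h_i|\le1$ and dense span in $L_2(W)$, and any summable sequence $\bar z_i>0$. Let
$$\operatorname{logit}\mu_z=\operatorname{logit}\mu+\sum_iz_ih_i,\qquad z_i\sim\mathrm{Unif}[-\bar z_i,\bar z_i]\ \text{independently}.$$

**Theorem 2 (Optimality).** Assume A1–A2.

1. Under every exactly fair law, the audit rejects with probability zero.
2. Fix any procedure and pilot size. The procedure may know $\pi$ and the law of $W$. For almost every $z$, almost surely under $\mu_z$, either the long-run loss is at least $L^*(\mu_z)$ or the audit rejects.

For finite $W$, taking the $h_i$ to be indicators gives part 2 for Lebesgue-almost every $\mu$. At such a $\mu$, a procedure that beats $L^*$ with probability $\alpha$ is at total variation distance at least $\alpha$ from every exactly fair law.

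## 6 Results

We now compare $L^*$ with the loss $L_{\rm LP}$ available to a designer who knows the distribution.

**Corollary 1 (The threshold one half).** Let $T=R$ and assume A1–A2. If $\pi(W,r)\le1/2$ for both $r$, then $L^*=L_{\rm LP}$. In the example of §4,
$$L^*=\frac{1-\alpha c}2,\qquad \alpha=\min\Big\{1,\ \frac{1-\pi(1-c^2)}{c^2+(1-c^2)\pi^2/(1-\pi)}\Big\}^{1/2}.$$
For every constant $\pi\in(1/2,1)$, we have $L^*>L_{\rm LP}$ for all $\mu$ in a neighborhood of that example.

**Corollary 2 (Automatic decisions).** Assume A1–A2 and $D=R$. If $L_{\rm LP}$ is smaller than the loss of both constant predictors, then $L^*>L_{\rm LP}$.

An automatic system thus pays a fixed excess loss per person, even in the long run. A decision maker who overrides high-risk scores often enough supplies the information that removes this cost for the scores.

## 7 Discussion and conclusion

Under our assumptions, fairness over a deployment is governed by one comparison. The procedure's uncertainty about its own record must not exceed the chance variation of a fair record. Its uncertainty cannot be concealed beyond that point, and a suitably tuned update conceals it below that point.

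The result has limits. It concerns $(A,Y,T)$ for one target, so an auditor who also conditions on covariates, or on both scores and decisions, poses a different problem. It assumes ignorability, immediate feedback, and decision makers whose behavior is fixed. For $T=D$, strict feasibility can fail, since scores may be unable to correct a biased decision maker. We have not optimized the exponent in Theorem 1, and the audit in Theorem 2 is asymptotic.

## A Proofs of propositions

### Proof of Proposition 1

Since $f=f|_{Y=0}+Yw_f$,
$$\psi[f]-f=(Y-\mu)\{(1-D)h_f-Dw_f\}.$$
By A1 the two factors are independent given $W$, and each has conditional mean zero. This gives both mean statements. The covariance formula follows from $D(1-D)=0$. ∎

### Proof of Proposition 2

Fix $b\in\mathbb R^2$ and a fair $\theta$. Write $f=b^\top g=\bar f+w_f(Y-\mu)$, where $\bar f=E[f\mid W,R,D]$. Maximizing pointwise in $W$, with truncation where needed, gives
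$$b^\top V_{\rm mis}b=\sup_{k_1\in L_2(W)}E_\theta\big[\sigma^2\{Dw_f^2+2Dw_fk_1-(1-D)k_1^2\}\big].\tag{5}$$
For $k\in L_2(W,Y)$, define
$$Q(\theta;k)=E_\theta\big[(E[Tb^\top\nu+k\mid O])^2\big]-2E_\theta\big[Tb^\top\nu\,(k-E[k\mid A,Y])\big].$$
Neither inner conditional expectation depends on $\theta$, so $Q$ is affine in $\theta$.

Replacing $k$ by $k-q_Yb^\top\nu$ does not change $\inf_kQ$. Since $E[f\mid A,Y]=0$, it turns $Q$ into $E[(E[f+k\mid O])^2]-2E[fk]$. Write $k=k_0(W)+k_1(W)(Y-\mu)$ and use $E[Y-\mu\mid O]=(1-D)(Y-\mu)$. The expression becomes
$$Ef^2+Ek_0^2-E\big[\sigma^2\{Dw_f^2+2Dw_fk_1-(1-D)k_1^2\}\big].$$
By (5), on the polytope of fair $\theta$,
$$b^\top(V_{\rm full}-V_{\rm mis})b=\inf_kQ(\theta;k).\tag{6}$$
This function is concave and upper semicontinuous, which proves the first claim. Mixing an optimizer of (1) with a strictly feasible point, with weight proportional to $\varepsilon$, proves the second.

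Now let $T=R$ and $\theta\equiv1/2$. Then $E[w_f\mid W]=0$, so $b^\top v=-E[(1-D)w_f\mid W]$. Cauchy–Schwarz gives $(b^\top v)^2/\rho\le E[(1-D)w_f^2\mid W]$, and hence
$$b^\top V_{\rm mis}b\le E[\sigma^2w_f^2]=b^\top V_{\rm full}b-E\bar f^2.$$
Here $2|\bar f|=|b_0(1-\mu)/p_{A0}+b_1\mu/p_{A1}|$. If this vanished almost surely for some $b\ne0$, then $\mu$ would be a function of $A$. We would have $T\perp Y\mid A$ for all $\theta$, contradicting A3. ∎

## B Proofs of theorems

Constants $C$ may change from line to line. They never depend on sample sizes or time.

### B.1 Theorem 1 (Attainability)

We use two lemmas. The first gives conditions under which a stochastic approximation has nearly i.i.d. output for all time.

**Lemma 1 (Time reversal).** Let $Z\sim P$ and let $G$ be a function of $Z$. Let $s,u,u_t$ be $\mathbb R^2$-valued functions of $Z$, and $J,J_t$ be $2\times2$ matrix-valued functions, all bounded by $C_0$. Put $r=s-u$. Suppose that $Es=0$ and, for some $\beta\in(0,1/4]$:

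- (a) $E[r\mid G]=0$.
- (b) $\Xi:=I+J+J^\top-ss^\top+rr^\top$ has mean zero.
- (c) $\|u_t-u\|_2+\|J_t-J\|_2\le C_0t^{-\beta}$ and $|Eu_t|\le C_0t^{-1/2-\beta}$.

Let $X_{t_0}\sim N(0,I/t_0)$ and
$$X_{t+1}=X_t-\{u_t(Z_t)-J_t(Z_t)X_t\}/t.\tag{7}$$
Suppose that $Z_t$ has conditional law $(1+X_t^\top s)\,dP$ given the past whenever $t|X_t|^2\le t^{\beta/2}$. Then $(G(Z_t))_{t\ge t_0}$ is within total variation $Ct_0^{-\beta/2}$ of an i.i.d. sequence under $P$, where $C$ depends only on $C_0$ and $\beta$.

*Proof.* We may assume that $t_0$ is large. Put $\xi_t=t|X_t|^2$, and let $\tau$ be the first $t$ with $\xi_t>t^{\beta/2}$. For $t<\tau$ write $x=X_t$, so that $|x|\le t^{-1/2+\beta/4}$.

*The state stays small.* By (7),
$$\xi_{t+1}-\xi_t=|x|^2-2x^\top u_t+2x^\top J_tx+|u_t|^2/t+O(|x|/t+t^{-2}).\tag{8}$$
By (c) and then (b), its conditional mean is
$$x^\top E[I+J+J^\top-us^\top-su^\top]x+O(1/t)=-E(x^\top u)^2+O(1/t)\le C/t.$$
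The increments are bounded by $Ct^{-1/2+\beta/4}$. The squares of these bounds sum to at most $Ct^{\beta/2}$ up to time $t$. Azuma's inequality for the stopped process gives
$$\Pr\big(\tau=t,\ \xi_{t_0}\le t_0^{\beta/2}/2\big)\le\exp(-t^{\beta/2}/C).$$
Since $\xi_{t_0}$ is chi-squared, summing gives $\Pr(\tau<\infty)\le C/t_0$.

*A reversed process.* Let $\varphi_t$ be the density of $N(0,I/t)$, and fix a horizon $N$. Draw $X_N\sim\varphi_N$. For $t=N-1,\dots,t_0$, draw $Z_t$ from $(1+X_{t+1}^\top r)\,dP$ if $|X_{t+1}|\le1/(4C_0)$, and from $P$ otherwise. Then solve (7) for $X_t$. By (a), $G(Z_t)$ has its $P$-law conditionally on all previous draws. So the $G(Z_t)$ are exactly i.i.d. in the reversed process.

*Comparing the processes.* We compare the two laws of $(X_{t_0},Z_{t_0},\dots,Z_{N-1})$. For fixed $Z$'s, the map $X_{t_0}\mapsto X_N$ is affine with Jacobian $\prod_t\det(I+J_t/t)$. On $\{\tau\ge N\}$, the log ratio of the forward density to the reversed density is therefore $\sum_{t<N}\ell_t$, where
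$$\ell_t=\log\frac{\varphi_t(X_t)}{\varphi_{t+1}(X_{t+1})}+\log\frac{1+X_t^\top s}{1+X_{t+1}^\top r}-\log\det(I+J_t/t).$$
Up to $O(|x|^3+|x|/t+t^{-2})$, these three terms are, respectively,
$$\frac{\xi_{t+1}-\xi_t}2-\frac1t,\qquad x^\top u-\frac{(x^\top s)^2-(x^\top r)^2}2+\frac{u_t^\top r}t,\qquad-\frac{\operatorname{tr}J_t}t.$$
Insert (8), and use $|u|^2+2u^\top r=|s|^2-|r|^2$ and $\operatorname{tr}I=2$. With $d_t=|u_t-u|+|J_t-J|$, we obtain
$$\ell_t=x^\top(u-u_t)+\frac12x^\top\Xi x-\frac{\operatorname{tr}\Xi}{2t}+O\big((|x|^2+t^{-1})(d_t+|x|+t^{-1})\big).$$
Now $Eu=0$ and $E\Xi=0$. By (c), for $t<\tau$, the conditional mean of $\ell_t$ is
$$O\big(t^{-1/2-\beta}|x|+(|x|^2+t^{-1})(t^{-\beta}+|x|)\big)=O(t^{-1-\beta/2}).$$
Its conditional second moment is $O(t^{-2\beta}|x|^2+|x|^4+t^{-2})=O(t^{-1-\beta})$.

Split $\Lambda=\sum_{t<\tau\wedge N}\ell_t$ into its predictable and martingale parts. This gives $E|\Lambda|\le Ct_0^{-\beta/2}$. The total variation distance between the two processes is at most
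$$\Pr(\tau<N)+E(1-e^{-\Lambda})_+\le Ct_0^{-\beta/2}.$$
The bound is uniform in $N$, so it holds for the infinite sequence. ∎

**Lemma 2 (Estimation errors).** Assume A1, A2 and A4. Let $\mathcal B=[\varepsilon/2,1-\varepsilon/2]^d$ and $a_N=N^{-1/2}\log N$. From $N$ observations at a known point of $\mathcal B$, the following hold with probability at least $1-CN^{-\gamma}$.

1. The errors of $\hat p,\hat M,\hat q,\hat\Delta,\hat L$ and of the empirical law of $U$ are $O(a_N)$.
2. The errors of $\hat V_{\rm full},\hat V_{\rm mis},\hat K$ are $O(N^{-\gamma})$, uniformly on $\mathcal B$.
3. If $\theta,\theta'\in\mathcal B$, $\theta$ is fair and $|\theta'-\theta|=O(a_N)$, then $\hat\psi_{\theta'}$ is bounded, and
$$\|\hat\psi_{\theta'}-\psi_\theta\|_2=O(N^{-\gamma}),\qquad|E_\theta\hat\psi_{\theta'}|=O(N^{-\gamma}a_N).$$

*Proof.* On $\mathcal B$, both $\rho$ and $\hat\rho$ are at least $\delta\varepsilon/2$. All integrands are therefore bounded and Lipschitz in $\theta$, in the values of $\mu$ and $\pi$, and in $(p,q)$ near the truth. If (2) is computed with $(\theta',\hat\mu,\hat\pi)$, then
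$$E_\theta\hat\psi[f]-E_\theta f=E[(\mu-\hat\mu)\rho(\hat h_f-h_f)]=O\big(\|\hat\mu-\mu\|(\|\hat\pi-\pi\|+|\theta'-\theta|)\big).\tag{9}$$
Part 1 follows from (9) with $\theta'=\theta$, A4 and Hoeffding's inequality. Part 2 follows from the Lipschitz property and Hoeffding's inequality on an $N^{-1}$-net of $\mathcal B$.

The Lipschitz property also gives the first bound in part 3. For the second, combine (9) with the following identity, valid for fair $\theta$:
$$E_\theta[(\hat g_{\theta'})_y]=\big(q_y(\theta)-\hat q_y(\theta')\big)\Big(\frac{p_{0y}}{\hat p_{0y}}-\frac{p_{1y}}{\hat p_{1y}}\Big)=O(a_N^2).\qquad∎$$

#### Proof of the theorem

We may assume that $n$ is large. Condition on a pilot for which Lemma 2 holds.

*The fair point.* Every point of $\Theta_{2\varepsilon}$ is feasible in Step 1. Hence $L(\hat\theta)\le L_{2\varepsilon}+O(a_n)$ and $|\Delta(\hat\theta)|\le2n^{-1/3}$.

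There is a fixed $2\times4$ matrix $H$ with $g=He$, and the linear part of $\Delta$ is $HM$. By A3, $MM^+=I$, so
$$HMB=HK(\hat\theta)+O(n^{-\gamma})=E_{\hat\theta}[g\psi^\top]+O(n^{-\gamma}).$$
By Proposition 1,
$$E[g\psi^\top+\psi g^\top-\psi\psi^\top]=V_{\rm full}-V_{\rm mis}.\tag{10}$$
So the symmetric part of $HMB$ is at least $\varepsilon I/4$. There is thus a unique $x^\circ=O(n^{-1/3})$ for which $\theta^\circ=\hat\theta+Bx^\circ$ is fair. The loss bound follows.

*The set-aside data.* Let $\mathcal E$ be the event that every epoch $k$ sets aside at least $n_k^{1-\gamma}/2$ people and that Lemma 2 holds for them. As long as these requirements have been met in earlier epochs, invertibility of $HMB$ gives
$$|\tilde\theta_k-\theta^\circ|\le Cn_k^{-(1-\gamma)/2}\log n_k,\tag{11}$$
so $\tilde\theta_k\in\mathcal B$. Induction, Chernoff's bound and a union bound give $\Pr(\mathcal E^c)\le Cn_0^{-\gamma(1-\gamma)}$.

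The set-aside indicators and the complete data of the people set aside are generated without reference to anyone else. Condition on all of them, with $\mathcal E$ holding. Then (4) has deterministic coefficients.

*Applying Lemma 1.* Take $P=P_{\theta^\circ}$ and $Z=(W,Y,R,D)$, and use $j$ as the time index. For a $d\times2$ matrix $B'$, let
$$s_{B'}=\frac{(R-\theta^\circ_U)\,{B'_U}^{\top}}{\theta^\circ_U(1-\theta^\circ_U)},\qquad\text{so that}\qquad dP_{\theta^\circ+B'x}=(1+x^\top s_{B'})\,dP.$$
Put $B^\circ=M^+K(\theta^\circ)$, $s^\circ=s_{B^\circ}$ and $s'=s_B-s^\circ$. Let $\lambda,\Sigma$ be the population versions of (3) at $\theta^\circ$. Then
$$s'=(R-\theta^\circ_U)\lambda(U),\qquad\Sigma^{-1}=V_{\rm full}-V_{\rm mis}-E[s's'^\top].$$
Since $B-B^\circ=O(n^{-\gamma})$, we have $\Sigma^{-1}\succeq\varepsilon I/2$.

Set $X=\Sigma^{-1/2}(x-x^\circ)$. No clipping occurs while $j|X|^2\le j^{\beta/2}$. The proof of Lemma 1 uses the forward process only until this bound first fails. Until then, (4) has the form (7), with
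$$u_j=\Sigma^{-1/2}\Sigma_k\{\hat\psi_{\tilde\theta_k}+(R-\theta^\circ_U)\lambda_k\},\qquad J_j=\Sigma^{-1/2}\Sigma_k\lambda_kB_U\Sigma^{1/2}.$$
The remaining functions in Lemma 1 are
$$s=\Sigma^{1/2}s_B,\quad u=\Sigma^{1/2}(\psi+s'),\quad J=\Sigma^{1/2}\lambda B_U\Sigma^{1/2},\quad r=\Sigma^{1/2}(s^\circ-\psi).$$

For (a), the functions of $G$ are spanned by the functions of $(A,Y)$ and the coordinates of $e$. Both $s^\circ$ and $\psi$ have mean zero given $(A,Y)$, the latter by Proposition 1 and fairness. Also,
$$E[es^{\circ\top}]=MB^\circ=K(\theta^\circ)=E[e\psi^\top].$$
Thus $E[s^\circ-\psi\mid G]=0$.

For (b), $s^\circ$ is a function of $(W,R)$. Proposition 1 and (a) therefore give $E[\psi s^{\circ\top}]=E[gs^{\circ\top}]=E[g\psi^\top]$. Moreover, $E[\lambda B_U]=E[s's_B^\top]$. Using (10),
$$\Sigma^{-1/2}E[ss^\top-rr^\top-J-J^\top]\Sigma^{-1/2}=E[s^\circ\psi^\top+\psi s^{\circ\top}-\psi\psi^\top-s's'^\top]=\Sigma^{-1},$$
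which is (b).

For (c), in epoch $k$ we have $j<2n_k$, and the estimates use at least $n_k^{1-\gamma}/4$ observations. Since $(1-\gamma)(1/2+\gamma)\ge1/2+\gamma/4$, Lemma 2 gives (c) with $\beta=\gamma/5$.

The initial law of $X$ differs from $N(0,I/n_0)$ in total variation by at most
$$C\big(\sqrt{n_0}\,|x^\circ|+|\Sigma_0-\Sigma|\big)\le C(n^{-1/12}+n^{-\gamma}).$$
Hence, at a total variation cost of $Cn^{-\gamma/20}$ including $\Pr(\mathcal E^c)$, we may replace the records of all people not set aside by independent draws from $P_{\theta^\circ}$.

*Removing the people set aside.* We now condition only on the pilot. In the modified process, replace $\tilde\theta_k$ by $\theta^\circ$ whenever (11) fails. This changes nothing on $\mathcal E$. Given the whole past, a person in epoch $k$ has law
$$(1-n_k^{-\gamma})P_{\theta^\circ}+n_k^{-\gamma}P_{\tilde\theta_k}.$$
All eight values of $G$ have $P_{\theta^\circ}$-probability bounded below, because $V_{\rm full}\succeq\varepsilon I/2$. The conditional Kullback–Leibler divergence of this person's $G$ from its $P_{\theta^\circ}$-law is therefore at most $Cn_k^{-2\gamma}|\tilde\theta_k-\theta^\circ|^2$. By (11), convexity and the chain rule, the divergence of the entire record is at most
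$$C\sum_kn_k^{-\gamma}\log^2n_k\le Cn_0^{-\gamma}\log^2n_0.$$
Pinsker's inequality completes the proof. ∎

### B.2 Theorem 2 (Optimality)

We use the strong law for bounded martingale differences. We also use Freedman's inequality [19]: a martingale $\mathcal M$ started at zero, with increments bounded by $a$ and predictable variation $\langle\mathcal M\rangle$, satisfies
$$\Pr(\mathcal M\ge x,\ \langle\mathcal M\rangle\le V)\le\exp\{-x^2/(2V+2ax)\}.$$
Throughout, $t=t_j$, so $t_{j-1}=t^{1/3}=o(\sqrt t)$.

#### Proof of part 1

Fix $\eta$ and a small $\iota>0$. Constants $C$ below do not depend on $\iota$ or $x$. For $\kappa\in[\eta,1-\eta]^2$, let
$$Z_y(\kappa)=\frac{\sum_{i\le t}\nu_{i,y}(T_i-\kappa_y)}{\sqrt{t\,\omega_y\kappa_y(1-\kappa_y)}}.$$
The residuals $T_i-\check q_y$ sum to zero over people with $Y_i=y$. It follows that $\chi_t^2=\sum_y(\check\omega_y/\omega_y)Z_y(\check q)^2$.

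Take finite $\iota$-nets of $[\eta,1-\eta]^2$ and of the unit circle. Suppose that $E_j(\eta,x)$ occurs, that $|\check p-p|\le\iota$, and that $|\sum_{i\le t}\nu_i|\le x\sqrt{t/\iota}$. Then some $\kappa,b$ in the nets satisfy
$$|\kappa-\check q|\le\iota,\qquad b^\top Z(\kappa)\ge(1-C\sqrt\iota)x.$$

Reveal $(Y_i,T_i)$ before $A_i$. Under an exactly fair law, $A_i$ then has conditional law $P(A\mid Y=Y_i)$. So $b^\top Z(\kappa)$ is a sum of martingale differences of size $O(t^{-1/2})$, with predictable variation
$$\sum_yb_y^2\,\frac{\check p_{0y}+\check p_{1y}}{p_{0y}+p_{1y}}\cdot\frac{\check q_y(1-\check q_y)+(\check q_y-\kappa_y)^2}{\kappa_y(1-\kappa_y)}.$$
This is at most $1+C\iota$ on the event under consideration.

The first $t_{j-1}$ people contribute $o(1)$ to all normalized sums. Apply Freedman's inequality to the later terms, and Hoeffding's inequality to $\check p$ and $\sum\nu_i$. For small $\iota$, uniformly in the past,
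$$\Pr\big(E_j(\eta,x)\mid G_1,\dots,G_{t_{j-1}}\big)\le C_\iota\exp\{-(1-C\sqrt\iota)x^2/2\}+o(1).$$
By the strong law, $F(\eta,x)$ obeys the same bound almost surely, without the $o(1)$. Let $x\to\infty$, and then let $\iota\to0$ along a sequence. ∎

#### Proof of part 2

We treat $z$ as random and prove an almost sure statement under the joint law. Fubini's theorem then gives the claim. Population quantities refer to $\mu_z$. Let $\bar\theta_t=t^{-1}\sum_{i\le t}\theta_i$. Since $P_\theta$ is affine, the strong law gives, for each bounded $f$,
$$\frac1t\sum_{i\le t}f(W_i,Y_i,R_i,D_i)-E_{\bar\theta_t}f\to0\quad\text{almost surely}.\tag{12}$$
In particular, the long-run loss is $\limsup_tL(\bar\theta_t)$.

For $m\in\mathbb N$, let $h=(h_1,\dots,h_m)^\top$ and $\zeta=(z_1,\dots,z_m)$. Define
$$\mathcal I=E_\theta[\sigma^2(1-D)hh^\top]+I/m,\qquad\Gamma=E_\theta[\sigma^2Dwh^\top],$$
$$V_m(\theta)=E_\theta[\sigma^2Dww^\top]+\Gamma\mathcal I^{-1}\Gamma^\top.$$
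The value $b^\top V_mb$ is the supremum in (5) restricted to $k_1=a^\top h$, with penalty $|a|^2/m$. Since the span of the $h_i$ is dense, $b^\top V_mb\uparrow b^\top V_{\rm mis}b$.

Introduce auxiliary observations $\tilde\zeta_j=\zeta+N(0,mI/t_j)$ with independent noise. Let $\mathcal H_j$ be generated by:

- the pilot, the procedure's private randomness, and $(z_i)_{i>m}$;
- the complete data up to $t_{j-1}$ and the observed data up to $t_j$;
- $\tilde\zeta_1,\dots,\tilde\zeta_j$.

This is a filtration, and $E_j(\eta,x)\in\mathcal H_{j+1}$.

**Lemma 3.** Almost surely, the following holds along every subsequence on which $\bar\theta_{t_j}\to\theta$ with $q(\theta)\in(\eta,1-\eta)^2$. If $\theta$ is not fair, then $\Pr(E_j(\eta,x)\mid\mathcal H_j)\to1$. If $\theta$ is fair and $V_m\not\preceq(1+1/m)V_{\rm full}$, then
$$\liminf_j\Pr(E_j(\eta,x)\mid\mathcal H_j)\ge2\Phi\big(-x/\sqrt{1+1/m}\big),\tag{13}$$
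where $\Phi$ is the standard normal distribution function.

*Proof.* The likelihood factors for covariates, scores and decisions do not involve $\zeta$. So the posterior given $\mathcal H_j$ has density proportional to $e^{\Lambda_j(\zeta')}$ on the prior's support. Here $\Lambda_j$ is the logistic log likelihood of the revealed outcomes minus $t|\zeta'-\tilde\zeta_j|^2/(2m)$.

The Hessian of $\Lambda_j$ is at most $-(t/m)I$, and its third derivatives are $O(t)$. Its gradient at $\zeta$ is $o(t)$, by (12) and $\tilde\zeta_j\to\zeta$. Its maximizer $\hat\zeta_j$ therefore converges to $\zeta$, which is almost surely an interior point. Along the subsequence, (12) gives $-\nabla^2\Lambda_j(\hat\zeta_j)/t\to\mathcal I$. By Taylor expansion and dominated convergence, the posterior law of $\sqrt t(\zeta'-\hat\zeta_j)$ tends to $N(0,\mathcal I^{-1})$.

The hidden outcomes are those with $D_i=1$ and $t_{j-1}<i\le t$. The procedure has never used them. Given $\mathcal H_j$ and $\zeta'$, they are therefore independent $\mathrm{Bern}(\mu_{\zeta'}(W_i))$.

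Let $\bar P_j$ be the empirical table of $G$ with each hidden outcome replaced by the fraction $\mu_{\hat\zeta_j}(W_i)$. It is $\mathcal H_j$-measurable and converges to the law of $G$ under $P_\theta$. The actual table differs from it by $O(t^{-1/2})$ in conditional probability. If $\theta$ is not fair, this forces $\chi_t\to\infty$ in conditional probability and proves the first claim.

If $\theta$ is fair, the gradient of $\Delta$ at the limiting table is $g$. The delta method gives
$$\sqrt t\{\check\Delta-\Delta(\bar P_j)\}=\frac1{\sqrt t}\sum_{i\text{ hidden}}w_i\{Y_i-\mu_{\zeta'}(W_i)\}+\Gamma\sqrt t(\zeta'-\hat\zeta_j)+o_P(1).$$
By Lindeberg's theorem, the first term tends to $N(0,E_\theta[\sigma^2Dww^\top])$ given $\zeta'$, along every sequence $\zeta'\to\zeta$. So the sum has conditional limit $N(0,V_m)$.

Choose $b$ with $b^\top V_{\rm full}b=1$ and $b^\top V_mb>1+1/m$. By Cauchy–Schwarz, $\chi_t\ge(1-o_P(1))\sqrt t\,|b^\top\check\Delta|$. Convergence to a nondegenerate normal law is uniform over intervals. Among intervals of a given length, the centered one has the most mass. Hence (13) holds whatever the shifts $\sqrt t\,b^\top\Delta(\bar P_j)$ are. ∎

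To finish, work on the probability-one event where (12) holds for the loss and, for all $m$, rational $\eta$ and integer $x$, Lemma 3 holds and
$$\frac1J\sum_{j\le J}\{\mathbb 1_{E_j}-\Pr(E_j\mid\mathcal H_j)\}\to0.$$
Suppose that the long-run loss is below $L^*$. Then $\bar\theta_t$ eventually lies in a compact set $\Theta'=\{L\le\ell\}$ with $\ell<L^*$. No point of $\Theta'$ is feasible for (1).

If some $q_y(\theta)\in\{0,1\}$, then $T$ is almost surely constant, since $0<\mu_z<1$ and $T\perp Y\mid W$. Such a $\theta$ is fair and has $V_{\rm mis}=0$, so it is feasible. Hence $q\in(\eta,1-\eta)^2$ throughout $\Theta'$, for some rational $\eta>0$.

The sets $\{\theta:V_m\not\preceq(1+1/m)V_{\rm full}\}$ are open, increase with $m$, and cover the fair points of $\Theta'$. By compactness, one of them suffices. For this $m$, every subsequence of $(\bar\theta_{t_j})$ has a further subsequence to which Lemma 3 applies. Thus (13) holds along the whole sequence, and
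$$F(\eta,x)\ge2\Phi\big(-x/\sqrt{1+1/m}\big).$$
It follows that $\limsup_xx^{-2}\log F(\eta,x)\ge-m/(2m+2)>-1/2$, so the audit rejects. ∎

### B.3 Corollaries 1 and 2

*Proof of Corollary 1.* Let $\theta$ be fair and $f=b^\top g$. For $T=R$, $w_f$ is a function of $(A,R)$, so Cauchy–Schwarz gives
$$(b^\top v)^2=(E[\pi w_f\mid W])^2\le\rho\,E[\pi^2w_f^2/(1-\pi)\mid W].$$
Hence $b^\top V_{\rm mis}b\le E[\sigma^2w_f^2\,\pi/(1-\pi)]$. If $\pi\le1/2$, this is at most $E[\sigma^2w_f^2]\le Ef^2$, so every fair $\theta$ is feasible.

In the example, (1) is invariant under exchanging the groups and under flipping $(S,Y,R)$ together. By convexity, some optimizer sets $R=S$ with probability $(1+\alpha)/2$ in every cell, for some $\alpha\in[-1,1]$.

Write $\dot Y=2Y-1$ and $\dot R=2R-1$. After an invertible linear change of $b$,
$$f=(1-2A)(\dot R-\alpha c\dot Y)(b_0+b_1\dot Y).$$
Up to sign, the coefficient of $\dot Y$ is $b_1\dot R-b_0\alpha c$, and $\operatorname{var}(\dot Y\mid W)=1-c^2$. The quadratic forms of $V_{\rm full}$ and $V_{\rm mis}$ are therefore, respectively,
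$$(1-\alpha^2c^2)(b_0^2+b_1^2),\qquad(1-c^2)\Big\{\frac{\pi\alpha^2c^2}{1-\pi}\,b_0^2+\Big(\pi+\frac{\pi^2\alpha^2}{1-\pi}\Big)b_1^2\Big\}.$$
The coefficient of $b_1^2$ in the second form is the larger one. So feasibility is equivalent to
$$(1-c^2)\Big(\pi+\frac{\pi^2\alpha^2}{1-\pi}\Big)\le1-\alpha^2c^2.$$
The loss is $(1-\alpha c)/2$, which gives the formula. The value $\alpha=1$ is feasible exactly when $\pi\le1/2$.

By (6), the set of feasible pairs $(\mu,\theta)$ is closed, so $L^*$ is lower semicontinuous in $\mu$. An LP optimizer can be shrunk slightly toward $1/2$ and then, by A3, adjusted to be fair for any nearby $\mu$. So $L_{\rm LP}$ is upper semicontinuous at the example, and the strict gap persists on a neighborhood. ∎

*Proof of Corollary 2.* Let $\theta$ solve the LP. Some coordinate $\theta_i$ equals 1. Otherwise a slightly larger multiple of $\theta$ would be fair and would have smaller loss, because $L(\theta)<L(0)$.

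On $\{U=i\}$ we have $\rho=0$ and $v=w|_{T=1}$. The coordinate $v_1$ is nonzero there, since $q_1=1$ would make the predictor constant. So $V_{\rm mis}$ is infinite in that direction. No LP optimizer is feasible for (1), and compactness gives $L^*>L_{\rm LP}$. ∎
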